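# Pinning Down the Curvature: Sharp Hessian Bounds for Full Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a post-norm Transformer block is known in closed form, but the accompanying spectral bounds grow with the sequence length and have no matching examples. We determine the worst-case spectral norm of each of its 25 parameter blocks up to a universal constant, as a function of the input size, the dimensions, the five weight norms and the two LayerNorm variances. The answer does not depend on the sequence length, and one configuration attains all 25 bounds. We then bound the Hessian, and the parameter derivatives of every order, for multi-head Transformers of any depth. For norm budgets above a fixed constant and variance floors at most one, explicit networks match the deep Hessian bound up to a universal constant whenever the depth is at most the width. In the same range they match the bound of order $r$ up to a factor $C^r$.

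## 1 Introduction

Training a Transformer [1] means optimizing through a long composition of attention, normalization and feed-forward maps. The spectral norm of the loss Hessian measures how sharply the resulting objective can bend, and hence how large a gradient step is locally stable.

Petrov, Kiselev, Meshkov and Grabovoy [2] computed the Hessian of one single-head post-norm block and bounded its norm through the input norm, the weight norms and the LayerNorm variances. An upper bound alone does not say which of these dependencies belong to the architecture and which come from the estimates. It also leaves open how curvature accumulates over several blocks.

This paper answers both questions in the worst case. Our contributions are the following.

1. **Sharp bounds for one block.** We bound all 25 Hessian blocks for any twice-differentiable loss, attention mask and number of heads (Theorem 4). A single example matches all of them up to a universal constant, for arbitrary positive weight budgets (Theorem 6).

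2. **Sharp growth with depth.** We bound the Hessian of $N$ stacked blocks with constants independent of $N$ (Theorem 5). For multi-head models of width $d$, our lower bound differs by a factor $O(\exp(2N/d))$ (Theorem 7 and Corollary 8).

3. **Derivatives of every order.** The same two theorems show that the worst-case $r$-th parameter derivative is $r!\,\Theta(\Gamma)^r$ in that range of depths, for one explicit number $\Gamma$.

## 2 Related Work

**Sensitivity of attention.** Kim et al. [3] and Castin et al. [4] bound the input Lipschitz constant of attention from above and below. Our examples borrow their observation that an attention row is most sensitive when it is spread over distant tokens. Measuring a sequence by its largest row removes the sequence length from such estimates. We take this device from [5, 6, 7]. In our notation, Emadi's first-order bound [7] gives the attention branch a gain of $Hv(1+2\beta)$. We obtain $v\sqrt{H+4\beta^2}$ along the perturbations that LayerNorm permits, and show that this is nearly attained in every layer at once.

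**Smoothness of deep networks.** Large et al. [6] propagate second-derivative bounds through general architectures in the modular norm. Wong et al. [8] prove depth-independent smoothness when residual branches are scaled by the inverse depth. Limmer et al. [9] estimate Transformer derivatives of all orders for use in generalization bounds. These results are upper bounds. Soleymani et al. [10] prove exponential lower bounds on Lipschitz constants of deep normalized networks, using a two-dimensional construction as we do. We know of no earlier matching upper and lower bounds for the parameter Hessian of a full Transformer.

**Analytical Hessians and our improvement.** Ormaniec et al. [11] express the self-attention Hessian through moments of the attention distribution, a viewpoint we use in Lemma 1. The closest work is [2]. For mean squared error at fixed width and token size, its explicit estimates give a value–value term of order at least $L^6$, where $L$ is the sequence length. Its LayerNorm estimate contains the fifth inverse power of the standard deviation. We show that the correct powers are zero and two.

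The proofs in [2] also bound the softmax Jacobian by $1/L$. This holds for uniform attention, but a row near $(\frac12,\frac12,0,\dots,0)$ has a Jacobian of norm near $\frac12$. We therefore derive all our estimates independently.

## 3 Preliminaries and General Notation

**Vectors and Norms.** Vectors are rows. We write $|x|$ for the Euclidean norm and $x\cdot y=\sum_i x_iy_i$. For complex vectors the norm is Hermitian, while the dot product stays bilinear. A matrix $z$ with rows $z_i$ has $\|z\|_*=\max_i|z_i|$. Put $\mathbf o=\mathbf 1/\sqrt d$ and $P=I-\mathbf o^\top\mathbf o$. A perturbation $\Delta=(\Delta_a)$ of the weight matrices $(W_a)$ has norm $|\Delta|=(\sum_a\|\Delta_a\|_F^2)^{1/2}$. The symbol $\asymp$ hides universal constants only.

**Hessian of a Composite Loss.** Let $Z\in\mathbb R^{L\times d}$ be the network output and let $\mathcal J=\mathcal L(Z)$, where $\mathcal L$ is twice differentiable and
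$$
\sqrt{Ld}\,\|\nabla\mathcal L(Z)\|_F\le\ell_1,\qquad Ld\,\|\nabla^2\mathcal L(Z)\|_2\le\ell_2. \tag{1}
$$
For mean squared error one can take $\ell_1=2\sqrt{\mathcal L(Z)}$ and $\ell_2=2$. We denote the Hessian of $\mathcal J$ in all the weights by $\mathbf H$, and its $(W_a,W_b)$ block by $\mathbf H^{(a,b)}$. With $z=Z/\sqrt d$, the chain rule gives the Gauss–Newton estimate
$$
|D^2\mathcal J[\Delta,\Delta']|\le\ell_2\|Dz[\Delta]\|_*\|Dz[\Delta']\|_*+\ell_1\|D^2z[\Delta,\Delta']\|_*. \tag{2}
$$

## 4 Transformer-block Decomposition

For $X\in\mathbb R^{L\times d}$, a block computes
$$
Y=\mathrm{LN}\big(X+[A^1XW_V^1,\dots,A^HXW_V^H]\big),\qquad Z=\mathrm{LN}\big(Y+\mathrm{ReLU}(YW_1)W_2\big),
$$
where
$$
A^h=\mathrm{softmax}\big(XW_Q^h(XW_K^h)^\top/\sqrt{d_K}+B^h\big).
$$
The matrices $W_Q,W_K\in\mathbb R^{d\times Hd_K}$ and $W_V\in\mathbb R^{d\times d}$ are split into $H$ column blocks, and $W_1,W_2^\top\in\mathbb R^{d\times d_{ff}}$. Each fixed mask $B^h$ has entries in $[-\infty,\infty)$ and a finite entry in every row. LN centers each row and divides it by its standard deviation. The block of [2] is the case $H=1$, $B^1=0$.

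**Assumption 1.** There are positive *budgets* $R,q,k,v,w_1,w_2$ and positive *floors* $s,s'$ such that:

- Every row of $X$ has norm at most $R\sqrt d$.
- $\|W_Q\|_2\le q$, $\max_h\|W_K^h\|_2\le k$, $\max_h\|W_V^h\|_2\le v$, $\|W_1\|_2\le w_1$ and $\|W_2\|_2\le w_2$.
- The rows entering the first and second LayerNorm have standard deviation at least $sR$ and $s'$, respectively.
- No ReLU pre-activation is zero.

We set
$$
\tau=dR^2/\sqrt{d_K},\qquad \beta=\tau qk,\qquad w=w_1w_2.
$$
Divide the rows of $X$ by $R\sqrt d$ and those of $Y,Z$ by $\sqrt d$, leaving the weights unchanged. The new input rows satisfy $|x_i|\le1$, and the logits are $t^h_{ij}=\tau(x_iW_Q^h)\cdot(x_jW_K^h)+B^h_{ij}$. With $\nu(u)=uP/|uP|$ and $\mu_i^h=\sum_jA^h_{ij}x_j$, the block becomes
$$
F_i=[\mu_i^hW_V^h]_{h\le H},\quad y_i=\nu(x_i+F_i),\quad S_i=y_i+\mathrm{ReLU}(y_iW_1)W_2,\quad z_i=\nu(S_i).
$$
The floors read $|(x_i+F_i)P|\ge s$ and $|S_iP|\ge s'$. We use these coordinates throughout.

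Each occurrence of $\partial_a$ denotes a derivative along an arbitrary direction of unit Frobenius norm in $W_a$.

### 4.1 Self-Attention

Put $p_Q=v\tau k$, $p_K=v\tau q$ and $p_V=1$, and define the symmetric table
$$
\begin{array}{c|ccc}
p_{ab}&Q&K&V\\\hline
Q&v\tau^2k^2&v\tau(1+\beta)&\tau k\\
K&\cdot&v\tau^2q^2&\tau q\\
V&\cdot&\cdot&0
\end{array}
$$

**Lemma 1 (Attention derivatives).** For $a,b\in\{Q,K,V\}$ we have $|\partial_aF_i|\le p_a$ and $|\partial_a\partial_bF_i|\le2p_{ab}$.

*Proof.* Fix $i$ and $h$. Let $\mathbb E$ average over $j$ with weights $A^h_{ij}$, and let a bar denote centering under $\mathbb E$. Differentiating the softmax gives
$$
\partial_a\mu=\mathbb E[\overline{\partial_at}\,\bar x],\qquad
\partial_a\partial_b\mu=\mathbb E[\overline{\partial_a\partial_bt}\,\bar x]+\mathbb E[\overline{\partial_at}\;\overline{\partial_bt}\,\bar x].
$$
Since $\mathbb E|\bar x|^2\le1$ and $|\bar x|\le2$, the Cauchy–Schwarz inequality yields
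$$
|\partial_a\mu|\le\|\partial_at\|_\infty,\qquad
|\partial_a\partial_b\mu|\le\|\partial_a\partial_bt\|_\infty+2\|\partial_at\|_\infty\|\partial_bt\|_\infty.
$$
The only nonzero logit derivatives satisfy
$$
\|\partial_Qt\|_\infty\le\tau k\|\Delta_Q^h\|_F,\quad
\|\partial_Kt\|_\infty\le\tau q\|\Delta_K^h\|_F,\quad
\|\partial_Q\partial_Kt\|_\infty\le\tau\|\Delta_Q^h\|_F\|\Delta_K^h\|_F.
$$
Apply the product rule to $\mu_i^hW_V^h$ and sum the squared norms over $h$, using $\sum_h\|\Delta_a^h\|_F^2=1$. ∎

### 4.2 LayerNorm

**Lemma 2 (LayerNorm derivatives).** If $\sigma=|uP|>0$ and $|\xi|,|\xi'|\le1$, then
$$
|D\nu(u)[\xi]|\le\frac1\sigma,\qquad |D^2\nu(u)[\xi,\xi']|\le\frac{2}{\sqrt3\,\sigma^2}.
$$

*Proof.* With $y=\nu(u)$ and $\xi^\perp=\xi P-(\xi\cdot y)y$, we have
$$
D\nu[\xi]=\frac{\xi^\perp}{\sigma},\qquad D^2\nu[\xi,\xi]=-\frac{2(\xi\cdot y)\xi^\perp+|\xi^\perp|^2y}{\sigma^2}.
$$
For $m=|\xi^\perp|^2$, the last numerator has squared norm at most $4m(1-m)+m^2\le4/3$. Pairing $D^2\nu$ with a unit vector gives a symmetric bilinear form, whose norm is attained on the diagonal. This covers $\xi\ne\xi'$. ∎

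### 4.3 Feed-Forward Network

Near a point satisfying Assumption 1, we have $S_i=y_i+y_iW_1D_iW_2$ for a fixed diagonal matrix $D_i$ with entries in $\{0,1\}$. We call the network with these gates held fixed the *frozen network*.

**Lemma 3 (FFN derivatives).** As a function of $(y_i,W_1,W_2)$, the row $S_i$ has first partial derivatives of norm at most $1+w$, $w_2$ and $w_1$. Its only nonzero second partial derivatives are those in $(y_i,W_1)$, $(y_i,W_2)$ and $(W_1,W_2)$, of norm at most $w_2$, $w_1$ and $1$.

*Proof.* The term $y_iW_1D_iW_2$ is trilinear, $|y_i|=1$ and $\|D_i\|_2\le1$. ∎

### 4.4 Full Transformer Block

Define the *gains* of the two sublayers and the *local sensitivities* of the weights by
$$
\Lambda_{\rm att}=\frac{1+v\sqrt{H+4\beta^2}}{s},\qquad \Lambda_{\rm ff}=\frac{1+w}{s'},
$$
$$
\gamma_a=\frac{p_a}{s}\quad(a=Q,K,V),\qquad \gamma_1=\frac{w_2}{s'},\qquad \gamma_2=\frac{w_1}{s'}.
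$$
The *sensitivity* $\Gamma_a$ is $\gamma_a$ multiplied by the gains of all later sublayers. In one block, $\Gamma_a=\Lambda_{\rm ff}\gamma_a$ for attention weights and $\Gamma_a=\gamma_a$ for FFN weights.

Put $C_{ab}=\Lambda_{\rm ff}\,p_{ab}/s$ for attention pairs, $C_{12}=C_{21}=1/s'$, and $C_{ab}=0$ otherwise. Finally, let
$$
M_{ab}=(\ell_1+\ell_2)\,\Gamma_a\Gamma_b+\ell_1C_{ab}.
$$

**Theorem 4 (Spectral bounds for one block).** Under Assumption 1 and (1), for all $a,b\in\{Q,K,V,1,2\}$,
$$
\|\mathbf H^{(a,b)}\|_2\le3M_{ab},\qquad\text{and hence}\qquad\|\mathbf H\|_2\le15\max_{a,b}M_{ab}.
$$

*Proof.* Since $s'\le|S_i|\le1+w$, we have $\Lambda_{\rm ff}\ge1$. Lemmas 1–3 give $|\partial_aS_i|\le s'\Gamma_a$. Therefore
$$
|\partial_az_i|\le\Gamma_a,\qquad|\partial_a\partial_bz_i|\le\tfrac2{\sqrt3}\Gamma_a\Gamma_b+|\partial_a\partial_bS_i|/s'.
$$
We bound the last term in three cases.

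- For two attention weights it is at most $\Lambda_{\rm ff}\big(\tfrac2{\sqrt3}\gamma_a\gamma_b+2p_{ab}/s\big)\le\tfrac2{\sqrt3}\Gamma_a\Gamma_b+2C_{ab}$.
- For an attention weight $a$ and an FFN weight $b$ it is at most $\gamma_a\Gamma_b\le\Gamma_a\Gamma_b$.
- For two FFN weights it is at most $C_{ab}$.

Thus $|\partial_a\partial_bz_i|\le3\Gamma_a\Gamma_b+2C_{ab}$, and (2) gives the first claim. The norm of a $5\times5$ block matrix is at most five times its largest block norm. ∎

### 4.5 Stacks of Blocks

Now compose $N$ blocks, each satisfying Assumption 1 with its own weights, budgets and floors. Blocks $n\ge2$ receive normalized rows, so we take $R=1$ for them. The index $a$ ranges over all $5N$ weight matrices. The sensitivity $\Gamma_a$ is still $\gamma_a$ times the gains of all later sublayers, and we set
$$
\Gamma=\Big(\sum_a\Gamma_a^2\Big)^{1/2}.
$$

**Assumption 2.** In every block, $\tau,q,k\ge1$, $\;v,w\ge2$ and $s,s'\le1$.

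When $d_K\le d$, this can always be arranged by raising budgets and lowering floors. It therefore excludes no network from the following upper bound.

**Theorem 5 (Spectral bounds at any depth and order).** Under Assumptions 1–2 and (1),
$$
\|\mathbf H\|_2\le(\ell_2+48\ell_1)\Gamma^2,\qquad\|\mathbf H^{(a,b)}\|_2\le(\ell_2+96\ell_1)\Gamma_a\Gamma_b.
$$
Moreover, for every $r\ge1$,
$$
\mathcal D_r:=\sup_{|\Delta|\le1}\|D^rz[\Delta,\dots,\Delta]\|_*\le r!\,(12\Gamma)^r.
$$

*Proof.* See Appendix A.1. We extend the frozen network to complex weights, without losing a constant factor per layer, and apply Cauchy's estimate. ∎

## 5 Validation of the Bounds by Explicit Constructions

The examples in this section have no mask. With $H=1$, they consist of exactly the blocks studied in [2].

**Theorem 6 (Sharpness for one block).** Let $L\ge3$ and $d_K,d_{ff}\ge2$, and let the first head have at least three output coordinates. Fix any positive budgets, any $\ell_1,\ell_2\ge0$, and floors with $s\le(1+v)/2$ and $|s'-1|\le w$. There are an input, weights and a quadratic loss satisfying Assumption 1 and (1) such that
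$$
\|\mathbf H^{(a,b)}\|_2\ge10^{-5}M_{ab}\quad\text{for all 25 pairs }(a,b).
$$
Consequently, the worst-case value of $\|\mathbf H\|_2$ is $\asymp\max_{a,b}M_{ab}$.

*Proof.* See Appendix A.2. ∎

The condition on $s'$ is no restriction, because $|S_iP|$ always lies in $[1-w,1+w]$. For one head, the condition on $s$ reaches half of the largest possible value $1+v$.

For a stack, let $\varepsilon=\sum_{n=2}^N\varepsilon_n$, where the subscript refers to block $n$ and
$$
\varepsilon_n=\frac{H}{\beta_n^2}\quad(H\ge2),\qquad
\varepsilon_n=\frac1{\beta_n^2}+\frac{2(1-s_n^2)}{v_n^2}\quad(H=1).
$$

**Theorem 7 (Lower bounds at any depth and order).** Let $L$ be even, $d\ge4$, $d_K\ge2$ and $d_{ff}\ge3$, and let each head have at least two output coordinates. Fix budgets and floors satisfying Assumption 2. With suprema over inputs, weights and losses satisfying Assumption 1 and (1),
$$
\sup\|\mathbf H\|_2\ge\tfrac29\exp(-2\varepsilon)(\ell_1+\ell_2)\Gamma^2,\qquad
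\sup\mathcal D_r\ge r!\Big(\frac{\exp(-\varepsilon)\,\Gamma}{13}\Big)^r\quad(r\ge1).
$$
If neither $W_a$ nor $W_b$ is a value matrix, then also
$$
\sup\|\mathbf H^{(a,b)}\|_2\ge\tfrac14\exp(-2\varepsilon)(\ell_1+\ell_2)\Gamma_a\Gamma_b.
$$

*Proof.* See Appendix A.3. ∎

**Corollary 8 (Multi-head Transformers).** In the setting of Theorem 7, let $H\ge2$ and $Hd_K\le d$. Then $\varepsilon\le N/d$. In particular, for $N\le d$,
$$
\sup\|\mathbf H\|_2\asymp(\ell_1+\ell_2)\Gamma^2,\qquad\big(\sup\mathcal D_r/r!\big)^{1/r}\asymp\Gamma\quad\text{for all }r\ge1.
$$
If in addition $R=1$ and all blocks have the same budgets and floors, then
$$
\sup\|\mathbf H\|_2\asymp\frac{\ell_1+\ell_2}{s'^2}\left[\frac{d^2v^2w^2(q^2+k^2)}{d_Ks^2}+w_1^2+w_2^2\right](\Lambda_{\rm att}\Lambda_{\rm ff})^{2(N-1)}.
$$

*Proof.* For $n\ge2$ we have $H/\beta_n^2\le Hd_K/d^2\le1/d$. Combine Theorems 5 and 7. With equal budgets, the contributions of the blocks to $\Gamma^2$ form a geometric series dominated by the first block. ∎

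**Asymptotic Analysis.** Theorems 4 and 6 settle the worst-case scaling of one block. In each statement the remaining quantities, including $\ell_1$ and $\ell_2$, are fixed.

**Sequence Length:** The worst-case curvature neither grows nor decays with $L$. Long contexts give no damping at a fixed token size.

**Input Sensitivity:** As $R\to\infty$, the curvature has order $R^6$ if the absolute floor $sR$ is fixed. It has order $R^4$ if the relative floor $s$ is fixed.

**Variance Collapse:** The curvature has order $s^{-2}$ as $s\to0$. When $w\ge1$, it likewise has order $s'^{-2}$ as $s'\to0$.

## 6 Discussion and Conclusion

In the ranges of Theorem 6 and Corollary 8, no bound based only on these budgets and floors can improve on ours by more than a universal constant. In particular, the exponential growth with depth occurs in actual networks, at essentially the rate of the upper bound. A smaller estimate for trained models must use further information, such as the attention distributions or the alignment between layers.

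Some cases remain open. The factor $\exp(2\varepsilon)$ can be large for $N\gg d$, and for deep single-head stacks with $s<1$. The deep lower bound does not cover small residual branches or floors above one. As in [2], we omit biases, a separate output projection and trainable LayerNorm parameters, and we take derivatives away from the ReLU kinks.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] E. Petrov, N. Kiselev, V. Meshkov, A. Grabovoy. Closing the curvature gap: Full Transformer Hessians. arXiv:2510.16927.

[3] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. arXiv:2006.04710.

[4] V. Castin, P. Ablin, G. Peyré. How smooth is attention? arXiv:2312.14820.

[5] B. L. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. arXiv:2110.10090.

[6] T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola, J. Bernstein. Scalable optimization in the modular norm. arXiv:2405.14813.

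[7] S. M. Emadi. Exact attention sensitivity and the geometry of Transformer stability. arXiv:2602.18849.

[8] M. Wong, C. Xu, J. Li, Y. Lu. On the depth transfer of neural optimizers via L-smoothness. arXiv:2610.14344.

[9] Y. Limmer, A. Kratsios, X. Yang, R. Saqur, B. Horvath. Higher-order Transformer derivative estimates for explicit pathwise learning guarantees. arXiv:2405.16563.

[10] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775.

[11] W. Ormaniec, F. Dangel, S. P. Singh. What does it mean to be a Transformer? Insights from a theoretical Hessian analysis. ICLR, 2025.

[12] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

## A Proofs of the Theorems

### A.1 Proof of Theorem 5

Let $U(\Delta)=\sum_a\Gamma_a\|\Delta_a\|_F$, so that $U(\Delta)\le\Gamma|\Delta|$. Fix a real direction with $U(\Delta)=1$. Perturb the weights of the frozen network by $t\Delta$, where $t\in\mathbb C$ and $|t|<1/6$.

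Number the sublayers $m=1,\dots,2N$, with gains $\Lambda_m$. Put $U_0=\Sigma_0=0$ and
$$
U_m=\Lambda_mU_{m-1}+|t|\sum_{a\text{ in sublayer }m}\gamma_a\|\Delta_a\|_F,\qquad\Sigma_m=U_1+\dots+U_m.
$$
Then $U_{2N}=|t|$. Every gain is at least 3, so $\Sigma_m\le\frac32|t|<\frac14$.

We claim that the output of sublayer $m$ is holomorphic in $t$, and that each of its rows moves by at most $U_m/(1-4\Sigma_m)$. The input does not move, which starts the induction. Given the claim for $m-1$, Lemma 9 of Appendix B applies to sublayer $m$ with
$$
E\le\frac{U_m}{1-4\Sigma_{m-1}}<\frac14.
$$
Its hypothesis $\tilde x_j\cdot\tilde x_j=x_j\cdot x_j$ is trivial for $m=1$ and is supplied by the preceding application for $m>1$. The lemma bounds the displacement by $E/(1-4E)\le U_m/(1-4\Sigma_m)$, which proves the claim.

In particular,
$$
\|z(t)-z(0)\|_*\le\frac{|t|}{1-6|t|}.
$$
Letting $t\to0$ bounds the first derivative. On the circle $|t|=1/12$ the right side equals $1/6$, so Cauchy's estimate bounds all orders. By homogeneity,
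$$
\|Dz[\Delta]\|_*\le U(\Delta),\qquad\|D^rz[\Delta,\dots,\Delta]\|_*\le\tfrac16\,r!\,(12U(\Delta))^r.
$$
For $r=2$ the constant is 48. Polarization, applied to two directions normalized to $U=1$, gives $\|D^2z[\Delta,\Delta']\|_*\le96\,U(\Delta)U(\Delta')$. The Hessian bounds follow from (2) and the symmetry of $\mathbf H$. ∎

### A.2 Proof of Theorem 6

**Step 1: Input and weights.** Choose orthonormal $\mathbf e,\mathbf g\perp\mathbf o$ supported on the output coordinates of the first head, and put $\mathbf c=(\mathbf e+\mathbf o)/\sqrt2$. All other heads have zero weights.

Let $(\alpha_j)_{j\le L}$ consist of $\lfloor L/3\rfloor$ copies of $(\frac13,-\frac16,-\frac16)$, padded with zeros. Its mean is zero. Since $\lfloor L/3\rfloor\ge L/5$, its second and third moments satisfy $m_2\ge1/30$ and $m_3\ge1/180$.

Set $x_j=\alpha_j\mathbf o+\bar x$, where $\bar x$ and $W_V$ are chosen as follows.

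- If $2s\ge1-v$, take $\bar x=\mathbf e/2$ and $W_V=v\,\mathbf o^\top\mathbf g+(2s-1)\mathbf e^\top\mathbf e$. Here $|2s-1|\le v$.
- If $2s<1-v$, take $\bar x=s\mathbf e+(\mathbf o-v\mathbf g)/2$ and $W_V=v\,\mathbf o^\top\mathbf g$. Here $s^2+v^2/4\le1/4$.

In both cases,
$$
|x_j|\le1,\qquad\|W_V\|_2=v,\qquad(x_j+\bar xW_V)P=s\mathbf e,
$$
$$
c_j:=x_j\cdot\mathbf c\ge\frac1{3\sqrt2},\qquad\bar c:=\bar x\cdot\mathbf c\ge\frac1{2\sqrt2}.
$$
Take orthonormal $\mathbf a_1,\mathbf a_2\in\mathbb R^{d_K}$ and orthonormal $\mathbf b_1,\mathbf b_2\in\mathbb R^{d_{ff}}$ with $\mathbf b_1=\mathbf 1/\sqrt{d_{ff}}$. Define
$$
W_Q^1=q\,\mathbf c^\top\mathbf a_1,\qquad W_K^1=k\,\mathbf o^\top\mathbf a_2,
$$
$$
W_1=w_1(\mathbf e^\top\mathbf b_1+\mathbf g^\top\mathbf b_2),\qquad W_2=\frac{s'-1}{w_1}\mathbf b_1^\top\mathbf e+w_2\mathbf b_2^\top\mathbf g.
$$
These weights meet the budgets because $|s'-1|\le w$. Attention is uniform, so $y_i=\mathbf e$. All pre-activations are positive, and $S_i=s'\mathbf e$. Hence Assumption 1 holds.

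**Step 2: Five perturbations.** Add $t_a\Delta_a$ to $W_a$, using the unit directions
$$
\Delta_Q^1=\mathbf c^\top\mathbf a_2,\quad\Delta_K^1=\frac{\mathbf o^\top(\mathbf a_1+\mathbf a_2)}{\sqrt2},\quad\Delta_V=\mathbf c^\top\mathbf g,\quad\Delta_1=\mathbf e^\top\mathbf b_2,\quad\Delta_2=\frac{(\mathbf b_1+\mathbf b_2)^\top\mathbf g}{\sqrt2}.
$$
Up to a term independent of $j$, the logits become $\tau c_i\chi\alpha_j$, where $\chi=kt_Q+(q+t_Q)t_K/\sqrt2$. Thus $\mu_i^1=\bar x+\psi_i\mathbf o$, with $\psi_i=\psi(\tau c_i\chi)$ and
$$
\psi(t)=\frac{\sum_j\alpha_j\exp(t\alpha_j)}{\sum_j\exp(t\alpha_j)}=m_2t+\tfrac12m_3t^2+O(t^3).
$$
It follows that
$$
(x_i+F_i)P=s\mathbf e+\Xi_i\mathbf g,\qquad\Xi_i=v\psi_i+t_V\big(\bar c+\psi_i/\sqrt2\big).
$$
For small perturbations all gates stay open. The output is then $z_i=(\mathbf e+\varsigma_i\mathbf g)/\sqrt{1+\varsigma_i^2}$, where
$$
s'\varsigma_i=\Big(1+w+\frac{w_1t_2}{\sqrt2}\Big)\frac{\Xi_i}{s}+w_2t_1+\frac{(w_1+t_1)t_2}{\sqrt2}. \tag{3}
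$$
Write $\tau_i=\tau c_i$. At $t=0$, the nonzero derivatives of $\Xi_i$ of order one and two are
$$
\partial_Q\Xi_i=vm_2\tau_ik,\qquad\partial_K\Xi_i=\frac{vm_2\tau_iq}{\sqrt2},\qquad\partial_V\Xi_i=\bar c,
$$
$$
\partial_Q^2\Xi_i=vm_3\tau_i^2k^2,\qquad\partial_K^2\Xi_i=\frac{vm_3\tau_i^2q^2}{2},\qquad\partial_Q\partial_K\Xi_i=\frac{v(m_2\tau_i+m_3\tau_i^2qk)}{\sqrt2},
$$
$$
\partial_Q\partial_V\Xi_i=\frac{m_2\tau_ik}{\sqrt2},\qquad\partial_K\partial_V\Xi_i=\frac{m_2\tau_iq}{2}.
$$
All of them are positive. Substituting into (3) gives, for all $a,b,i$,
$$
\partial_a\varsigma_i\ge\Gamma_a/180,\qquad\partial_a\partial_b\varsigma_i\ge C_{ab}/6480.
$$

**Step 3: The loss.** Take
$$
\mathcal L=\frac1L\sum_i\Big[\frac{\ell_2}2|z_i-\mathbf e|^2+\frac{\ell_1}{\sqrt2}\,z_i\cdot(\mathbf g-\mathbf e)\Big],
$$
which satisfies (1) with equality at the unperturbed output. At $t=0$ we have $\partial_az_i=(\partial_a\varsigma_i)\mathbf g$ and $\partial_a\partial_bz_i=(\partial_a\partial_b\varsigma_i)\mathbf g-(\partial_a\varsigma_i)(\partial_b\varsigma_i)\mathbf e$. Therefore
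$$
\partial_a\partial_b\mathcal J=\frac1L\sum_i\Big[\Big(\ell_2+\frac{\ell_1}{\sqrt2}\Big)\partial_a\varsigma_i\,\partial_b\varsigma_i+\frac{\ell_1}{\sqrt2}\,\partial_a\partial_b\varsigma_i\Big]\ge10^{-5}M_{ab}.\qquad∎
$$

### A.3 Proof of Theorem 7

We build a network on two nearly opposite tokens in which every sublayer amplifies their common rotation.

**Step 1: Admissible networks.** Choose orthonormal $\mathbf e,\mathbf g,\mathbf f\perp\mathbf o$. If $H\ge2$, let $\mathbf g$ be supported on the output coordinates of head 1 and $\mathbf e$ on those of head 2. We regard each $W_V^h$ as a map into $\mathbb R^d$ through the coordinates of its head. Take orthonormal $\mathbf a_1,\mathbf a_2\in\mathbb R^{d_K}$.

Call a sequence *standard* if its rows are $\pm\alpha\mathbf e+\eta\mathbf f$, half with each sign, where $\alpha,\eta>0$ and $\alpha^2+\eta^2=1$. The component $\eta\mathbf f$ will keep the pre-activations away from zero. We start from a standard input and define each sublayer from the current $(\mathbf e,\mathbf g,\alpha,\eta)$. Its output will be standard with new values of $\alpha,\eta$. When $H=1$, the frame $(\mathbf e,\mathbf g)$ also rotates within its plane.

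All attention weights vanish on the orthogonal complement of this plane. If the planar parts of the rows are $\pm x$, then head $h$ has logits $\pm\chi_h$, where $\chi_h=\tau(xW_Q^h)\cdot(xW_K^h)$. The planar part of $\mu_i^h$ is then $\pm\tanh(\chi_h)x$, with the sign of row $i$.

Let $T=1/2$ if $H\ge2$, and $T=\sqrt{1-s^2}/v\le1/2$ if $H=1$. Put
$$
\chi_0=\operatorname{artanh}T\le0.55,\qquad\beta'=\sqrt{\beta^2-\chi_0^2}\ge0.83\beta.
$$

*Attention for $H\ge2$.* Set all heads after the second to zero, and take
$$
W_Q^1=\frac{q\beta'}{\beta}(\mathbf e^\top\mathbf a_1+\mathbf g^\top\mathbf a_2),\qquad W_K^1=k(\mathbf g^\top\mathbf a_1+\mathbf e^\top\mathbf a_2),\qquad W_V^1=v\,\mathbf e^\top\mathbf g,
$$
$$
W_Q^2=\frac{q\chi_0}{\beta}\mathbf e^\top\mathbf a_1,\qquad W_K^2=k\,\mathbf e^\top\mathbf a_1,\qquad W_V^2=-2(1-s)\mathbf e^\top\mathbf e.
$$
The budgets hold because $\beta'^2+\chi_0^2=\beta^2$ and $v\ge2$. On a standard sequence, $\chi_1=0$ and $\chi_2=\alpha^2\chi_0$. The rows entering LayerNorm are
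$$
\pm\alpha\big(1-2(1-s)\tanh\chi_2\big)\mathbf e+\eta\mathbf f.
$$
Since $\tanh\chi_2\le1/2$ and $s\le1$, their norm is at least $s$.

*Attention for $H=1$.* Identify the plane with $\mathbb C$ through $\mathbf e=1$ and $\mathbf g=\mathrm i$. Let $W_V$ be multiplication by $v\omega$, where $\omega=-\sqrt{1-s^2}+\mathrm is$, and take
$$
W_Q=q(\mathbf e^\top\mathbf a_1+\mathbf g^\top\mathbf a_2),\qquad
W_K=\frac k\beta\big[\mathbf e^\top(\chi_0\mathbf a_1+\beta'\mathbf a_2)+\mathbf g^\top(\beta'\mathbf a_1-\chi_0\mathbf a_2)\big].
$$
These meet the budgets. The rows entering LayerNorm are $\pm\alpha(1+v\omega\tanh\chi_1)+\eta\mathbf f$. The line $1+\mathbb R\omega$ has distance $s$ from the origin, so their norm is at least $s$.

*FFN.* Fix $\kappa\in[-w,w]$. The first three columns of $W_1$ are the transposes of
$$
w_1\mathbf e/\sqrt2,\qquad-w_1\mathbf e/\sqrt2,\qquad w_1(\alpha\mathbf g+\eta\mathbf f).
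$$
Any further columns equal $w_1(\alpha\mathbf f-\eta\mathbf g)^\top/\sqrt{d_{ff}}$. Then $\|W_1\|_2=w_1$ and no pre-activation vanishes. Gate 1 is open exactly on the positive rows, gate 2 exactly on the negative rows, and all other gates are open on every row.

Let $\mathbf n$ be the unit vector in the direction $(-\sqrt2\eta^2,-\sqrt2\eta^2,\alpha,0,\dots,0)$, and set
$$
W_2=\frac{\sqrt2(s'-1)}{w_1}(1,-1,0,\dots,0)^\top\mathbf e+\frac\kappa{w_1}\mathbf n^\top\mathbf g.
$$
Then $\|W_2\|_2=\max\{2(1-s'),|\kappa|\}/w_1\le w_2$. Both hidden activation vectors are orthogonal to $\mathbf n$. Hence $S_i=\pm\alpha s'\mathbf e+\eta\mathbf f$, whose norm is at least $s'$.

The whole stack thus satisfies Assumption 1.

**Step 2: The limit $\eta\to0$.** Let the input value of $\eta$ tend to zero. Inductively, all later values of $\eta$ tend to zero, and all frames and weights converge. The gate pattern is the same for every $\eta>0$. The frozen network with this pattern is smooth in the input and the weights near the limit, because all LayerNorm variances stay positive. Its derivatives at the limit are therefore limits of derivatives of admissible networks, and it suffices to bound them from below.

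At the limit, the perturbations used below keep the rows entering each sublayer in the form $\pm(\cos\varphi\,\mathbf e+\sin\varphi\,\mathbf g)$, with $\varphi=0$ at the unperturbed weights. Write $\varphi'$ for the output angle, measured in the output frame.

**Step 3: First derivatives.** For attention with $H\ge2$, the positive row entering LayerNorm is
$$
\cos\varphi\,\big(1-2(1-s)\tanh\chi_2\big)\mathbf e+\big(\sin\varphi+v\cos\varphi\tanh\chi_1\big)\mathbf g,
$$
where $\chi_1=\beta'\sin2\varphi$ and $\chi_2=\chi_0\cos^2\varphi$. At $\varphi=0$ this gives
$$
\frac{\partial\varphi'}{\partial\chi_1}=\frac vs,\qquad\frac{d\varphi'}{d\varphi}=\frac{1+2v\beta'}{s}.
$$
For $H=1$ we have $\chi_1=\chi_0\cos2\varphi+\beta'\sin2\varphi$, and $\varphi'$ equals $\varphi+\arg(1+v\omega\tanh\chi_1)$ up to a constant. Since $|1+v\omega T|=s$ and $\operatorname{Im}\omega=s$,
$$
\frac{\partial\varphi'}{\partial\chi_1}=\frac{v(1-T^2)}s,\qquad\frac{d\varphi'}{d\varphi}=1+\frac{2v\beta'(1-T^2)}s.
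$$

We claim that in both cases
$$
d\varphi'/d\varphi\ge\exp(-\varepsilon_n)\Lambda_{\rm att}. \tag{4}
$$
With $\lambda=\sqrt{H+4\beta^2}$,
$$
\frac{1+2v\beta'}{1+v\lambda}\ge\frac{2\beta'}\lambda=\Big(1+\frac{H+4\chi_0^2}{4\beta'^2}\Big)^{-1/2}\ge\exp\Big(-\frac H{2\beta^2}\Big).
$$
This proves (4) for $H\ge2$. For $H=1$, the derivative is at least $(1+2v\beta')/s$ times
$$
(1-T^2)\frac{s+2v\beta'}{1+2v\beta'}\ge\exp\Big(-\frac43T^2-\frac{1-s}{2v\beta'}\Big)\ge\exp\Big(-2T^2-\frac1{2\beta^2}\Big).
$$
The last step uses $(1-s)/(2v\beta')\le T/\beta\le(T^2+\beta^{-2})/2$. This proves (4) for $H=1$.

Next we perturb the weights. The unit directions $\Delta_Q^1=\mathbf e^\top\mathbf a_2$ and $\Delta_K^1=\mathbf e^\top\mathbf a_1$ change $\chi_1$ at rates at least $0.83\tau k$ and $0.83\tau q$. Since $\partial\varphi'/\partial\chi_1\ge3v/(4s)$, they change $\varphi'$ at rates at least $\gamma_Q/2$ and $\gamma_K/2$.

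In the FFN, let $\Delta_1$ have third column $\mathbf e^\top$. Let $\Delta_2$ have first row $\kappa\mathbf g/(\sqrt2w)$ and second row $-\kappa\mathbf g/(\sqrt2w)$. All other entries are zero, so both directions have norm at most one. Adding $t_1\Delta_1$ and $t_2\Delta_2$ gives exactly
$$
s'\tan\varphi'=(1+\kappa)\tan\varphi+\frac\kappa w\Big(w_2t_1+\frac{w_1t_2}2\Big). \tag{5}
$$
Take $\kappa=w$ in every block. Then $d\varphi'/d\varphi=\Lambda_{\rm ff}$, and the two weight directions have rates $\gamma_1$ and $\gamma_2/2$.

By the chain rule and (4), the final angle satisfies
$$
\partial_a\varphi_{\rm out}\ge\tfrac12\exp(-\varepsilon)\Gamma_a \tag{6}
$$
for every matrix other than a value matrix. In each block $p_Q,p_K\ge2p_V$, so these matrices contribute at least $\frac89\Gamma^2$ to $\Gamma^2$. Combine their directions, with coefficients proportional to $\Gamma_a$, into a unit direction $\Delta$. Then
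$$
D\varphi_{\rm out}[\Delta]\ge G:=\tfrac{\sqrt2}3\exp(-\varepsilon)\Gamma. \tag{7}
$$

**Step 4: The Hessian.** For each admissible network, let $z^0$ be its unperturbed output and take
$$
\mathcal L=\frac1L\sum_i\Big[\frac{\ell_2}2|z_i-z_i^0|^2-\ell_1\,z_i\cdot z_i^0\Big].
$$
This satisfies (1) at $z^0$. On unit rows it equals $\frac{\ell_1+\ell_2}{2L}\sum_i|z_i-z_i^0|^2-\ell_1$, so
$$
D^2\mathcal J[\Delta,\Delta']=\frac{\ell_1+\ell_2}L\sum_iDz_i[\Delta]\cdot Dz_i[\Delta'].
$$
For our directions this converges to $(\ell_1+\ell_2)D\varphi_{\rm out}[\Delta]\,D\varphi_{\rm out}[\Delta']$. Now (6) and (7) give both Hessian bounds.

**Step 5: Higher derivatives.** Let $\kappa$ vary over $[-w,w]$ in the last FFN only. Keep the coefficients defining $\Delta$ fixed, so that $|\Delta|\le1$. By (5), along $t\Delta$,
$$
\tan\varphi_{\rm out}=A(t)+\kappa B(t),
$$
where $A$ and $B$ are analytic, independent of $\kappa$, and zero at $t=0$. They satisfy $B'(0)\ge A'(0)\ge0$. By (7), $(1+w)B'(0)\ge G$, and hence $wB'(0)\ge2G/3$.

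For a positive row,
$$
z_i\cdot(\mathbf e+\mathbf g)=\Phi\big(A(t)+\kappa B(t)\big),\qquad\Phi(x)=\frac{1+x}{\sqrt{1+x^2}}.
$$
The $r$-th Taylor coefficient $\Phi_r$ has modulus $4^{-j}\binom{2j}j\ge2^{-r}$, where $j=\lfloor r/2\rfloor$. The coefficient of $t^r$ in $\Phi(A+\kappa B)$ is a polynomial of degree $r$ in $\kappa$, with leading coefficient $\Phi_rB'(0)^r$.

Chebyshev's theorem [12] states that a real polynomial of degree $r\ge1$ with leading coefficient $c$ has modulus at least $2|c|(w/2)^r$ somewhere on $[-w,w]$. For a suitable $\kappa$, the coefficient of $t^r$ therefore has modulus at least $2(G/6)^r$. Since $|\mathbf e+\mathbf g|=\sqrt2$,
$$
\sup\mathcal D_r\ge\sqrt2\,r!\,(G/6)^r\ge r!\,\big(\exp(-\varepsilon)\Gamma/13\big)^r.\qquad∎
$$

## B Additional Theoretical Properties

**Lemma 9 (Complex perturbation of a sublayer).** Consider an attention or frozen FFN sublayer, including its residual connection and LayerNorm, under Assumptions 1–2. Let $\Lambda$ be its gain. Replace its input rows $x_j$ by complex rows $\tilde x_j=x_j+\xi_j$ with
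$$
|\xi_j|\le\rho,\qquad\tilde x_j\cdot\tilde x_j=x_j\cdot x_j.
$$
Add complex perturbations $\Delta_a$ to its weights, and suppose that
$$
E:=\Lambda\rho+\sum_a\gamma_a\|\Delta_a\|_F<\tfrac14.
$$
Then the sublayer is given by a formula that is holomorphic at the perturbed point and agrees with its definition for real perturbations. Each output row $\tilde y$ satisfies $\tilde y\cdot\tilde y=1$ and moves by at most $E/(1-4E)$.

*Proof.* Let $\delta_a$ be $\|\Delta_a\|_F$ divided by the budget of $W_a$, and let tildes denote perturbed quantities. We repeatedly use $\prod_i(1+c_i)\le(1-\sum_ic_i)^{-1}$ for nonnegative $c_i$ with sum below one.

Steps 1 and 2 show that a row entering LayerNorm moves by at most $E/(1-2E)$ times the floor of the sublayer.

**Step 1: Attention.** Put
$$
m=2\rho+\delta_Q+\delta_K,\qquad E_0=\rho\sqrt{H+4\beta^2}+\beta(\delta_Q+\delta_K)+\delta_V.
$$
Then $sE=\rho+vE_0$, and Assumption 2 gives $m\le\beta m\le E_0\le E/2<1/8$.

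Fix a query $i$. The change of logit $j$ in head $h$ is
$$
\zeta_j^h=\tau\big(\tilde x_i\tilde W_Q^h-x_iW_Q^h\big)\cdot\big(\tilde x_j\tilde W_K^h\big)+\tau\big(x_iW_Q^h\big)\cdot\big(\tilde x_j\tilde W_K^h-x_jW_K^h\big).
$$
Let $\epsilon_h=\max_j|\zeta_j^h|$. Bound the key factors uniformly in $h$ and $j$, and sum the squared query factors over $h$. This gives
$$
\epsilon:=\Big(\sum_h\epsilon_h^2\Big)^{1/2}\le\beta\big[(1+\rho)^2(1+\delta_Q)(1+\delta_K)-1\big]\le\frac{\beta m}{1-m}<\frac17.
$$

Let $\mathbb E$ average over $j$ with the unperturbed weights $A^h_{ij}$. We have $|\exp\zeta_j^h-1|\le\epsilon_h/(1-\epsilon_h)$. Hence the softmax denominator does not vanish:
$$
|\mathbb E\exp\zeta^h|\ge\frac{1-2\epsilon_h}{1-\epsilon_h}>0.
$$
Define
$$
\omega_j^h=\frac{\exp\zeta_j^h}{\mathbb E\exp\zeta^h}-1,\qquad\Omega_h^2=\mathbb E|\omega^h|^2,\qquad\Omega^2=\sum_h\Omega_h^2.
$$
The variance of $\exp\zeta^h$ is at most $\mathbb E|\exp\zeta^h-1|^2$. Therefore $\Omega_h\le\epsilon_h/(1-2\epsilon_h)$, and
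$$
\Omega\le\frac\epsilon{1-2\epsilon}\le\frac{\beta m}{1-3E_0},\qquad1+\Omega\le\frac1{1-3E_0}.
$$

The attention mean changes by
$$
\tilde\mu_i^h-\mu_i^h=\mathbb E[\xi+\omega^hx]+\mathbb E[\omega^h\xi].
$$
The hypothesis on $\tilde x_j$ says that $2x_j\cdot\xi_j=-\xi_j\cdot\xi_j$. Since $x_j$ is real, it follows that
$$
|\xi_j+\omega_j^hx_j|^2\le\rho^2+|\omega_j^h|^2+\rho^2|\omega_j^h|.
$$
By the Cauchy–Schwarz and triangle inequalities,
$$
\begin{aligned}
\Big(\sum_h|\tilde\mu_i^h-\mu_i^h|^2\Big)^{1/2}
&\le\sqrt{H\rho^2(1+\Omega)+\Omega^2}+\rho\Omega\\
&\le\frac{(1+\rho)\sqrt{H\rho^2+\beta^2m^2}}{1-3E_0}
\le\frac{(1+\rho)(E_0-\delta_V)}{1-3E_0}.
\end{aligned}
$$
The output of head $h$ changes by $(\tilde\mu_i^h-\mu_i^h)\tilde W_V^h+\mu_i^h\Delta_V^h$. Using $\rho+\delta_V\le E_0$, we obtain
$$
|\tilde F_i-F_i|\le\frac{v(1+\delta_V)(1+\rho)(E_0-\delta_V)}{1-3E_0}+v\delta_V\le\frac{vE_0}{1-4E_0}\le\frac{vE_0}{1-2E}.
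$$
Adding the residual displacement $\rho$ gives at most $sE/(1-2E)$.

**Step 2: FFN.** Put $m=\rho+\delta_1+\delta_2$. Then $s'E=\rho+wm$, so $m\le E/2$. By trilinearity,
$$
|\tilde S_i-S_i|\le\rho+w\big[(1+\rho)(1+\delta_1)(1+\delta_2)-1\big]\le\rho+\frac{wm}{1-m}\le\frac{s'E}{1-2E}.
$$

**Step 3: LayerNorm.** Let $u$ be the unperturbed row entering LayerNorm, let $y=\nu(u)$, and put $\xi=(\tilde u-u)P/|uP|$. By the preceding steps,
$$
|\xi|\le E':=\frac{E}{1-2E}<\frac12.
$$
Define
$$
\pi=\frac{\xi-(\xi\cdot y)y}{1+\xi\cdot y},\qquad\tilde y=\frac{y+\pi}{\sqrt{1+\pi\cdot\pi}}.
$$
Since $|\pi|\le E'/(1-E')<1$, the principal square root is holomorphic here. For real $\xi$ we have $1+\xi\cdot y>0$, so $\tilde y=\nu(\tilde u)$. Also $\pi\cdot y=0$, which gives $\tilde y\cdot\tilde y=1$.

Finally, the binomial series gives $|(1+\pi\cdot\pi)^{-1/2}-1|\le(1-|\pi|^2)^{-1/2}-1$. Hence
$$
|\tilde y-y|\le\frac{1+|\pi|}{\sqrt{1-|\pi|^2}}-1\le\frac{|\pi|}{1-|\pi|}\le\frac{E'}{1-2E'}=\frac E{1-4E}.\qquad∎
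$$
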